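# Necessary Repairs of Closed, Biconvex and Path-Connected Binary Constraints: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper deals with the repair of a binary constraint that held in an initial solution and is now violated, when no variable may move back toward its initial value. Blaise, Artigues and Benoist considered biconvex, path-connected constraints on two integer or two real variables, closed in the real case. They proved that if such a constraint can be repaired, then projecting the variables on their reduced domains gives a necessary repair.

We prove this theorem in two short steps, directly from the definitions. The argument needs no rerouting of paths and no distinction according to which variables have already moved. It also shows that the repair shifts a single variable.

**Keywords:** Solution repair – Constraint propagation – Biconvexity – Connected row convexity

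## 1 Introduction

A local search move often turns a feasible solution into an infeasible one. The mechanism that Blaise, Artigues and Benoist (2020) [2] designed for LocalSolver then treats the violated constraints in turn, letting each variable move in one direction only. Since no shift can be undone, it matters whether a constraint has a *necessary* repair, whose shifts every other repair must also make. The main theorem of [2], its Proposition 2, gives a geometric condition for this.

The original proof, the only one we know of, starts with a lemma: a feasible path can be rerouted into the rectangle spanned by its endpoints. It then separates the case where one variable has moved, itself handled in three stages, from the case where both have. The lemma is applied three times.

We do without the lemma and the cases, by stopping arbitrary paths at the right moment. The first repair met on a path from the initial solution shifts only one variable. Behind the shortest such shift lies a half-line of infeasible points. A second path shows that any repair avoiding this shift would force a feasible point onto that half-line.

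Both steps have antecedents. The idea of intersecting a feasible path with the row and column of the current solution comes from [2], where it is applied to rerouted paths. Infeasible half-lines are a familiar barrier in the study of orthogonally convex sets, as in the proof of Theorem 4.3 of He *et al.* (2025) [5]. Vincze and Nagy (2013) [7, Lemma 3] likewise reach a contradiction by cutting a path with a horizontal line. On finite domains, our constraints are connected row convex in the sense of Deville *et al.* (1999) [4]. Jeavons *et al.* (1998) [6] showed that this class is closed under the coordinatewise median (see also [1], and [3] for median-closed semilinear constraints). Our second step can be viewed as one instance of that closure, checked directly for integers and reals alike. None of these results is assumed below.

Section 2 gives the definitions, and Section 3 proves the theorem. Section 4 draws the consequence for a network of constraints.

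## 2 Repair mechanism: definitions and notation

The variables take their values in $\mathbb{K}$, which is either $\mathbb{Z}$ or $\mathbb{R}$. The domain $\mathcal{D}_X$ of a variable $X$ is a closed interval of $\mathbb{K}$, not necessarily bounded. We identify a binary constraint on $X$ and $Y$ with its set of feasible points $\mathcal{C} \subseteq \mathcal{D}_X \times \mathcal{D}_Y$. When $\mathbb{K} = \mathbb{Z}$, this set is automatically closed. The following notions are those of [2].

**Definition 1 (Biconvex constraint).** *The constraint $\mathcal{C}$ is biconvex if each row $\{u : (u,v) \in \mathcal{C}\}$ and each column $\{v : (u,v) \in \mathcal{C}\}$ is an interval of $\mathbb{K}$, possibly empty.*

**Definition 2 (Path-connected constraint).** *For real variables, a feasible path is a continuous map from $[0,1]$ to $\mathcal{C}$. For integer variables, it is a finite sequence of points of $\mathcal{C}$ in which each coordinate changes by at most $1$ at each step. The constraint is path-connected if any two of its points are joined by a feasible path.*

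In both settings, a coordinate cannot skip a value of $\mathbb{K}$ along a path, and a path that meets a closed set has a first point in that set.

Let $(x_0,y_0)$ be the initial values of the variables and $(x,y)$ their current values. The no-backtracking rule says that a variable which has increased may not decrease, and conversely. A variable which has not moved may go either way.

**Definition 3 (Repair, reduced domain).** *A repair is a point $(u,v) \in \mathcal{C}$ that obeys this rule, that is,*

$$(u-x)(x-x_0) \geq 0 \quad\text{and}\quad (v-y)(y-y_0) \geq 0.$$

*The reduced domain of a variable is the smallest closed interval containing the values it takes in the repairs. Projecting the variable means giving it the value of this interval nearest to its current value.*

**Definition 4 (Necessary repair).** *A repair $(x^\star,y^\star)$ is necessary if, for every repair $(u,v)$, the value $x^\star$ lies between $x$ and $u$, and $y^\star$ lies between $y$ and $v$, endpoints included.*

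Definition 4 makes precise a term used informally in [2]: every repair must make the shifts of the necessary one, in the same direction and at least as far.

## 3 Repair of a biconvex and path-connected constraint

**Proposition 1 (Blaise, Artigues and Benoist).** *Let $\mathcal{C}$ be a closed, biconvex and path-connected constraint on two integer or two real variables, with $(x_0,y_0) \in \mathcal{C}$ and $(x,y) \notin \mathcal{C}$. If a repair exists, then projecting the variables on their reduced domains gives a necessary repair. This repair shifts exactly one variable.*

*Proof.* Translate so that $(x,y) = (0,0)$. The repairs are then the points $(u,v) \in \mathcal{C}$ such that

$$u x_0 \leq 0 \quad\text{and}\quad v y_0 \leq 0. \tag{1}$$

They form a closed set, which does not contain $(x_0,y_0)$, since this point is not the origin.

1. *Some repair shifts only one variable.* Follow a feasible path from $(x_0,y_0)$ to a repair, and stop at the first repair on it. This point has a zero coordinate. Otherwise, just before it, each coordinate would have the same sign or be zero, and (1) would already hold.

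   Up to exchanging the variables and changing the sign of one, this repair is $(0,b)$ with $b > 0$. Hence $y_0 \leq 0$. The column $X = 0$ is a closed interval containing $b$ but not $0$. We may therefore take $b$ to be its least element: $b$ is still positive, and $(0,b)$ is still a repair. The half-line $L = \{(0,t) : t < b\}$ now contains no feasible point.

2. *Every repair $(u,v)$ satisfies $v \geq b$.* Suppose that $v < b$. The feasible points $(x_0,y_0)$ and $(u,v)$ both lie below height $b$. They are not on $L$, so by (1) they are on opposite sides of it. Call them $P$ and $Q$, with $P$ no higher than $Q$, and let $h < b$ be the height of $Q$.

   Follow a feasible path from $P$ to $(0,b)$, and stop at its first point $R$ of height $h$ (Figure 1). Up to $R$, the path stays below height $b$ and avoids $L$, so it does not change sides. Thus $R$ and $Q$ are in the same row, on opposite sides of $(0,h) \in L$. By biconvexity, $(0,h)$ is feasible, a contradiction.

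The repair $(0,b)$ is therefore necessary. The reduced domain of $X$ contains $0$, and that of $Y$ has least element $b > 0$, so the projection is $(0,b)$. □

```
                   • (0,b)
                   :
        R • - - - -:- - - - • Q      height h
         /         :
      P •          : L
                   :
```

Figure 1: The row through $R$ and $Q$ would have a feasible point on $L$

*Remark 1.* This repair is also minimal in the sense of [2], since the points strictly between $(0,0)$ and $(0,b)$ belong to $L$. Being necessary, it is moreover the only repair that spans, with the current solution, a closed rectangle containing no other repair.

## 4 Repair of a network of constraints

Proposition 1 is used in [2] to argue that propagation never makes a wrong decision. We spell this argument out, because termination needs some care.

Consider finitely many variables and binary constraints. A local transformation changes a feasible solution $\mathcal{S}_0$ into a solution $\mathcal{S}$, and the constraints on the modified variables enter a first-in first-out queue. As long as the queue is not empty, its front constraint is removed and treated:

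- If it holds, nothing changes.
- If it has no repair, the propagation fails.
- Otherwise, its variables are projected on their reduced domains, and the other constraints on any variable that moved enter the queue.

A solution $\mathcal{T}$ *respects the transformation* if the value of each variable in $\mathcal{S}$ lies between its values in $\mathcal{S}_0$ and $\mathcal{T}$.

**Proposition 2.** *Assume that all the constraints are binary, closed, biconvex and path-connected, and that some feasible solution $\mathcal{T}$ respects the transformation. Then the propagation never fails. On integer variables, it stops at a feasible solution after at most $\|\mathcal{T} - \mathcal{S}\|_1$ repairs. On real variables, it either stops at a feasible solution or converges to one.*

*Proof.* We show by induction that each variable stays between its values in $\mathcal{S}_0$ and $\mathcal{T}$. This is true at the start. While it is true, $\mathcal{T}$ provides a repair of any violated constraint. By Proposition 1, the projection then satisfies that constraint and moves one variable toward its value in $\mathcal{T}$, without passing it. The invariant is preserved, and no failure occurs.

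Between two treatments, every violated constraint is in the queue, so the solution is feasible if the queue becomes empty. Only repairs add constraints to the queue, so it does become empty if there are finitely many repairs. On integer variables, each repair lowers the $\ell_1$ distance to $\mathcal{T}$ by at least $1$, which gives the bound.

In an infinite run on real variables, each value is monotone and bounded, and hence converges. Every violated constraint is eventually treated, so each constraint holds at infinitely many steps. Being closed, it holds at the limit. □

*Example 1.* On real variables, the propagation need not stop. Take $X, Y \in [0,1]$, with the constraints $X \leq Y^2$ and $Y \leq X$. Both are closed, biconvex and path-connected. Let $\mathcal{S}_0 = (0,0)$, $\mathcal{S} = (1/2,0)$ and $\mathcal{T} = (1,1)$. The repairs alternate between $Y \leftarrow \sqrt{X}$ and $X \leftarrow Y$, so the solution tends to $(1,1)$ without reaching it.

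## 5 Conclusion

We reproved the necessary repair theorem of [2] under its original hypotheses, by following two feasible paths. The first yields a repair that shifts one variable, and the second shows that no repair can avoid this shift. The earlier moves of the variables enter only through the sign conditions (1), which is why they call for no case analysis.

For a network of such constraints that has a feasible solution respecting the transformation, the theorem ensures success in finitely many steps on integer variables. On real variables, it ensures only convergence to a feasible solution, and Example 1 shows that this restriction cannot be removed.

## References

[1] Bessiere, C., Petit, T., Zanuttini, B.: Making bound consistency as effective as arc consistency. In: Proceedings of the 21st International Joint Conference on Artificial Intelligence. pp. 425–430 (2009)

[2] Blaise, L., Artigues, C., Benoist, T.: Solution repair by inequality network propagation in LocalSolver. In: 16th International Conference on Parallel Problem Solving from Nature (PPSN 2020). Springer (2020). doi:10.1007/978-3-030-58112-1_23

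[3] Bodirsky, M., Mamino, M.: A polynomial-time algorithm for median-closed semilinear constraints. arXiv:1808.10068 (2018)

[4] Deville, Y., Barette, O., Van Hentenryck, P.: Constraint satisfaction over connected row-convex constraints. Artificial Intelligence **109**(1–2), 243–271 (1999)

[5] He, X., Song, X., Yuan, L., Zamfirescu, T.: Orthogonally connected sets. arXiv:2502.14733 (2025)

[6] Jeavons, P., Cohen, D., Cooper, M.C.: Constraints, consistency and closure. Artificial Intelligence **101**(1–2), 251–265 (1998)

[7] Vincze, C., Nagy, Á.: Generalized conic functions of hv-convex planar sets: continuity properties and relations to X-rays. arXiv:1303.4412 (2013)
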